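# How Close Is the Uncanny Valley? The Optimal Robustness Guarantee from Flatness Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing bounds that derive adversarial robustness from relative flatness also assume a Lipschitz constant. We determine how much robustness flatness guarantees on its own. We consider ReLU networks with $L$ hidden layers of width $m$, arbitrary weights and arbitrary input dimension, on any data with a unit Gaussian component. Suppose the normalized relative sharpness of the first layer is $K$ on average. Then most inputs are robust up to the radius

$$\min\{m^{-(L-1)},\ (m^LK)^{-1/3},\ K^{-1/2}\},$$

and no larger radius can be guaranteed, both up to logarithmic factors. For the last layer, the optimal radius is $m^{-(L-1)}\min\{1,K^{-1/2}\}$. If sharpness is computed from the cross-entropy, even inverse-polynomially small sharpness in every layer guarantees only $m^{-L}$, a radius that we show every network has. At that distance a flat and accurate classifier can contain an uncanny valley next to almost every input. Finally, flatness and a Lipschitz bound on the network together guarantee no more than the better of the two separately.

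## 1 Introduction

A perturbation of the input to a layer can be rewritten as a perturbation of its weights. This identity underlies relative flatness (Petzka et al., 2021) and suggests that flat networks should resist adversarial attacks. Walter et al. (2024) tested this idea and found that iterative attacks cross a sharp ridge and end in a flat region of wrong predictions, the *uncanny valley*. They concluded that flatness must be supplemented by a Lipschitz constant, and noted that this assumption limits the use of their bound. Later certificates keep the assumption (Walter et al., 2026; Opazo, 2026).

This leaves the basic question open. *If all we know about a network is its size and its flatness on the data, how close to the data can adversarial examples be?*

The difficulty is that flatness is an average, while robustness is a worst case. In dimension three or more, a function can have arbitrarily small average squared gradient and still have a spike next to every point. Any guarantee must therefore come from the architecture. It cannot be obtained by bounding the weights, since neurons with huge weights can cancel almost everywhere.

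We answer the question for ReLU networks of every fixed depth, with upper and lower bounds that match up to logarithmic factors. For sharpness of order one, the optimal radii are as follows.

| What is known about the network | One hidden layer | $L\ge2$ hidden layers |
|---|---|---|
| Only its size | $m^{-1}$ | $m^{-L}$ |
| Cross-entropy sharpness of all layers | $m^{-1}$ | $m^{-L}$ |
| First-layer sharpness, without the confidence factor | $m^{-1/3}$ | $m^{-(L-1)}$ |
| Last-layer sharpness, without the confidence factor | $1$ | $m^{-(L-1)}$ |

The first two rows concern the predicted label and the last two the value of the logit. In a deep network, flatness is thus worth exactly one layer, and the softmax uses up this gain.

We make three contributions:

1. We bound the adversarial risk of ReLU networks by relative sharpness, with no Lipschitz constant, no restriction on the weights and no dependence on the input dimension.
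2. We construct networks that attain the resulting radii in every regime. They show that flatness is limited by three mechanisms: a steep slope, interference between neurons, and rare pockets.
3. We locate the closest possible uncanny valleys of the cross-entropy, and determine what a Lipschitz bound adds to flatness.

## 2 Related Work

**Flatness and Robustness.** Wu et al. (2020) and Stutz et al. (2021) relate flatness to robust generalization empirically. Walter et al. (2024, 2026) bound the adversarial loss by last-layer relative sharpness and a Lipschitz constant of the feature extractor, and the later paper traces the valley to the confidence of the softmax. Opazo (2026) shows that their certificate omits a first-order term and repairs it in feature space. The transfer to input space still needs a Lipschitz bound. Ma & Ying (2021) pass from flatness to input gradients through the first layer, and obtain robustness under a local smoothness assumption. Dohmatob & Bietti (2022) use the average squared gradient as a measure of robustness, since a large value indicates vulnerability. We determine what a *small* value implies.

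**Linear Regions.** Hanin & Rolnick (2019) bound the distance to the nearest kink in randomly initialized networks. We use their notion of distance, and bound it for arbitrary weights with the rotation argument of Kane (2011). Our constructions use the folding maps of Montúfar et al. (2014) and Telgarsky (2016). Two of our three mechanisms correspond to the classical explanations of adversarial examples by low-probability pockets (Szegedy et al., 2014) and by linearity (Goodfellow et al., 2015).

**Networks with Arbitrary Weights.** Grohs & Voigtlaender (2021) prove Sobolev-type embeddings for networks with controlled weights. Bubeck & Sellke (2021) bound the Lipschitz constant of interpolating networks from below, and Shmalo (2026) removes their weight restriction for one hidden ReLU layer. He shows that the Lipschitz constant bounds the coefficient of every kink. An average gradient does not bound individual kinks, so we prove a rigidity statement for clusters of kinks instead. We also use a rank argument with classical ingredients: orthogonal expansions of ridge functions (Oskolkov, 1997), flattenings of tensors (Landsberg, 2012), and the comparison of trace and Frobenius norm at low rank (see, e.g., Vybíral, 2020).

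## 3 Preliminaries

Let $\sigma(t)=\max\{t,0\}$, and let $|\cdot|$ be the Euclidean norm. For $L\ge1$ and $m\ge2$, the class $\mathcal N(L,m)$ consists of all networks

$$h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(z_l)\quad(1\le l\le L),\qquad f(x)=a\cdot h_L+b$$

with at most $m$ neurons in each hidden layer. The input dimension, the weights and the biases are arbitrary. We count the output as a neuron in layer $L+1$, with $W_{L+1}=a^\top$.

**Definition 1.** An input $x$ is **$\delta$-vulnerable** if $|f(\xi)-f(x)|>1$ for some $\xi$ with $|\xi-x|\le\delta$. It is **$\delta$-flippable** if $\operatorname{sign}f(\xi)\ne\operatorname{sign}f(x)$ for some such $\xi$.

Other tolerances follow by rescaling $f$. If $x$ is not $\delta$-vulnerable, no attack of size $\delta$ raises the cross-entropy by more than $1$, or flips a prediction with $|f(x)|>1$.

Some assumption on the data is necessary. A neuron that is inactive on a finite dataset is invisible to the Hessian, and it may switch on arbitrarily close to a data point. We therefore let $X_0$ have an *arbitrary* distribution, let $G$ be an independent standard Gaussian vector, and put

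$$X_t=X_0+tG.$$

The attacked input is $X=X_1$, so radii are measured in units of the noise per coordinate. The adversary sees $X$ and attacks $f$ itself, not a smoothed version of it.

## 4 Computation of Relative Sharpness

For a layer with rows $w_s$ and loss Hessian blocks $H_{s,s'}$, Petzka et al. (2021) define relative sharpness as $\sum_{s,s'}\langle w_s,w_{s'}\rangle\operatorname{Tr}H_{s,s'}$. Away from kinks, $f$ is locally affine in $W_l$. With $g=\partial f/\partial z_l$, a single example therefore has $H_{s,s'}=\ell''g_sg_{s'}h_{l-1}h_{l-1}^\top$, and the relative sharpness of layer $l$ is

$$\kappa_l(x)=\ell''\,|h_{l-1}|^2\,|W_l^\top g|^2.$$

In particular,

$$\kappa_1(x)=\ell''\,|x|^2|\nabla f(x)|^2,\qquad \kappa_{L+1}(x)=\ell''\,|a|^2|h_L(x)|^2.$$

The second expression is the binary case of the measure in the bound of Walter et al. (2024). We have $\ell''=1$ for the squared loss. For the cross-entropy, $\ell''$ is the confidence factor $p(1-p)$, where $p=1/(1+e^{-f})$. If $H_l$ is the loss Hessian of layer $l$, then every $\kappa_l$ is at most

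$$\kappa_{\rm all}(x)=\sum_{l=1}^{L+1}\|W_l\|_F^2\operatorname{Tr}H_l.$$

**Definition 2.** With suprema over the noise levels $t\in[1,2]$, let

$$K^{\rm in}=\sup_t\mathbb E|\nabla f(X_t)|^2,\qquad K^{\rm out}=\sup_t\mathbb E\,|a|^2|h_L(X_t)|^2,\qquad K^{\rm ce}=\sup_t\mathbb E\,\kappa_{\rm all}(X_t),$$

where the last quantity is computed for the cross-entropy.

Thus $K^{\rm in}$ and $K^{\rm out}$ omit the confidence factor, and $K^{\rm in}$ also omits the network-independent factor $|x|^2$.

**Definition 3.** The **optimal radius** $R^{\rm in}(L,m,K)$ is the supremum of all $\delta$ such that $\mathbb P(X\text{ is }\delta\text{-vulnerable})\le1/2$ for every $X_0$ and every $f\in\mathcal N(L,m)$ with $K^{\rm in}\le K$. We define $R^{\rm out}$ in the same way from $K^{\rm out}$. We define $R^{\rm ce}$ from $K^{\rm ce}$, with "flippable" in place of "vulnerable".

Our main result determines all three radii.

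**Theorem 1.** *Fix $L\ge1$ and $\alpha>0$. For all sufficiently large $m$ and all $K\ge m^{-\alpha}$,*

$$R^{\rm in}\approx\min\{m^{-(L-1)},\ (m^LK)^{-1/3},\ K^{-1/2}\},$$

$$R^{\rm out}\approx m^{-(L-1)}\min\{1,K^{-1/2}\},\qquad R^{\rm ce}\approx m^{-L},$$

*where $\approx$ denotes equality up to a factor $C_{L,\alpha}(\ln m)^{2L+1}$. If $f$ is also required to be $\Lambda$-Lipschitz, the first two optimal radii become $\max\{R^{\rm in},1/\Lambda\}$ and $\max\{R^{\rm out},1/\Lambda\}$, up to polylogarithmic factors.*

The probability $1/2$ can be replaced by any constant in $(0,1)$. Section 5 gives the upper bounds on the radii and Section 6 the lower bounds. Appx. A.6 combines them.

## 5 Constructing Flat but Vulnerable Networks

**Proposition 2.** *Fix $L$ and $\alpha$, and let $\lambda=\lceil C_1\ln m\rceil$ with $C_1=C_1(L,\alpha)$ sufficiently large. Let $m$ be sufficiently large and $K\ge m^{-\alpha}$. In each of the following cases there are $f\in\mathcal N(L,m)$, a distribution of $X_0$ and a radius $\delta$ such that $X$ is $\delta$-vulnerable with probability $1-o(1)$. The constant $C$ depends only on $L$.*

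- **(a) Slope.** *$K^{\rm in}\le K$ and $\delta=2K^{-1/2}$.*
- **(b) Pockets.** *$K^{\rm in}\le m^{-\alpha}$, the expectation of $\kappa_{\rm all}$ for the squared loss is at most $m^{-\alpha}$, and $\delta\le C\lambda^{2L-1}m^{-(L-1)}$. In particular, $K^{\rm out}\le m^{-\alpha}$.*
- **(c) Interference.** *$K^{\rm in}\le K$ and $\delta\le C\lambda^{L+2}(m^LK)^{-1/3}$.*
- **(d) Folded slope.** *$K^{\rm out}\le K$ and $\delta\le C\lambda^{2L-1}m^{-(L-1)}K^{-1/2}$.*
- **(e) Uncanny valleys.** *$K^{\rm ce}\le m^{-\alpha}$ and $\delta\le C\lambda^{2L+1}m^{-L}$. The data have a balanced label $y\in\{\pm1\}$. With probability $1-o(1)$ we have $yf(X)\ge\lambda/8$, while $yf(\xi)=-\lambda/4$ for some $\xi$ with $|\xi-X|\le\delta$.*

*The bounds on sharpness and the statements about $X$ hold at every noise level $t\in(0,2]$. In (a)–(d), $\delta\cdot\operatorname{Lip}(f)\le C\lambda$.*

The proof is in Appx. A.1. We describe the three main constructions here.

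**Pockets Are Invisible to the Hessian.** The first $L-1$ layers fold the input space onto a cube of side about $m^{-(L-1)}$. The last hidden layer responds only near one corner of the cube. With logarithmically many coordinates, random inputs almost never reach this corner, although each of them is close to a copy of it.

**Small Ripples Interfere.** The last hidden layer adds $D$ triangular waves of amplitude about $1/D$ and wavelength about $\delta$. Their gradients are uncorrelated, so the sharpness is about $1/(D\delta^2)$. A move of about one wavelength aligns all phases and changes $f$ by a constant. The waves need $D/\delta$ kinks per unit length, and the network can supply about $m^L$. Solving for $\delta$ gives $(m^LK)^{-1/3}$.

**The Softmax Creates Valleys.** For the cross-entropy, the softmax detects the corner, so all $L$ layers can be used for folding. The loss increases monotonically along the segment from $X$ to $\xi$. Meanwhile $p(1-p)|\nabla f|^2$ starts below $m^{-\alpha}$, rises to about $m^{2L}$ at the decision boundary, and falls below $m^{-\alpha}$ again. This is the trajectory observed by Walter et al. (2024).

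## 6 Bounding Adversarial Risk by Relative Sharpness Alone

We now show that no network does substantially worse than these examples. Put

$$M=2m+1,\qquad T=C_0\sqrt{\ln(Lm)},$$

where $C_0$ is a sufficiently large absolute constant. In this section and its proofs, $C$ denotes absolute constants.

Given $x$, freeze the activation pattern at $x$, treating neurons with $z_j(x)=0$ as inactive. Each preactivation $z_j$ then becomes an affine function $\bar z_j$ of the input. Its *kink distance* is

$$\rho_j(x)=|z_j(x)|/|\nabla\bar z_j|,$$

with $\rho_j(x)=\infty$ if $\bar z_j$ is constant. We first show that few kinks are close to a typical input, whatever the weights.

**Lemma 3.** *For every neuron $j$ in layer $l\le L+1$ and every $t>0$, we have $\mathbb P(\rho_j(X)\le t)\le6tM^{l-1}$. Hence the expected number of such neurons in layers $1,\dots,n$ is at most $3tM^n$ for $n\le L$.*

At radii well below $M^{-L}$, the network is therefore affine around most inputs. At larger radii we must control the joint effect of the kinks that an attack can cross. For one hidden layer, a rank argument shows that $k$ neurons cost only a factor $\sqrt k$.

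**Lemma 4.** *Let $F(y)=\sum_{j=1}^kg_j(w_j\cdot y)$, where the $g_j:\mathbb R\to\mathbb R$ are Lipschitz. Then, for all $\delta>0$,*

$$\sup_{|y|\le\delta}|F(y)-F(0)|\le C\delta\sqrt{k\,\mathbb E|\nabla F(\delta G)|^2}.$$

We would like to apply this to the part $F$ of a deep network that is formed by the nearby neurons of the last hidden layer. However, deleting the other neurons can destroy cancellations. A priori, $F$ could then have a huge gradient on a rare event. The main step of our analysis rules this out. Write $E_r(x)=\mathbb E|\nabla f(x+rG)|^2$.

**Proposition 5.** *Let $f\in\mathcal N(L,m)$ and $\delta>0$. Suppose that $\rho_j(x)\ge T^2\delta$ for all neurons in layers $1,\dots,L-1$. Let $k$ be the number of neurons in layer $L$ with $\rho_j(x)\le2T\delta$. Then*

$$\sup_{|\xi-x|\le\delta}|f(\xi)-f(x)|\le C\delta\sqrt{(k+1)\big(E_\delta(x)+E_{T\delta}(x)\big)}.$$

The proof arranges the nearby kinks in a minimum spanning forest. It shows that the total gradient jump of each subtree is bounded by the sharpness of $f$, even though the individual jumps are not. Averaging over the data gives part (a) of the following theorem.

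**Theorem 6.** *For every $f\in\mathcal N(L,m)$, every $X_0$ and every $\delta>0$:*

- **(a)** $\mathbb P(X\text{ is }\delta\text{-vulnerable})\le3T^2\delta M^{L-1}+C\delta\sqrt{K^{\rm in}(1+T\delta M^L)}$.
- **(b)** $\mathbb P(X\text{ is }\delta\text{-vulnerable})\le3TrM^{L-1}+10(\delta/r)\sqrt{K^{\rm out}}$ *whenever $\delta\le r\le1$.*
- **(c)** $\mathbb P(X\text{ is }\delta\text{-flippable})\le9\delta M^L$.

The proofs are in Appx. A.2–A.5. The powers of $M$ enter only through Lemma 3. For a network with fewer kinks near the data, they can be replaced by the actual densities of kinks.

## 7 Discussion & Conclusion

Flatness alone does guarantee robustness, and Theorem 1 says how much. With one hidden layer, average sharpness can replace a Lipschitz constant. The last-layer measure does so at no polynomial cost in the width. The first-layer measure, which depends only on the computed function, loses a factor $m^{1/3}$ at constant sharpness.

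In deep networks, flatness controls the last hidden layer and no earlier one. By Proposition 2(b), measuring all layers does not remove this limit. This bears on the question of Walter et al. (2024) whether last-layer flatness can make earlier representations robust. Any such effect must come from additional properties of training.

For the cross-entropy, the worst-case radius of very flat networks is essentially that of arbitrary networks. A sharpness measure intended as a certificate should therefore omit the confidence factor.

**Limitations & Future Work.** Our results are worst-case statements for fixed depth, Euclidean perturbations and data with a Gaussian component. We do not show that training produces the networks of Section 5. The sharpness in our bounds is an expectation, and sampling can underestimate it when narrow ridges dominate. The interference construction uses logarithmically many input coordinates, so the optimal exponent in a fixed small dimension remains open.

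# Appendix

## A Proofs of Theoretical Results

### A.1 Proof of Proposition 2

**Folding.** Let $\operatorname{tri}(t)=\operatorname{dist}(t,2\mathbb Z)$ and $q=\lfloor m/(3\lambda^2)\rfloor\ge m/(4\lambda^2)$. For $0\le n\le L$ put $s=q^{-n}$. For $d\le\lambda$, define $u:\mathbb R^d\to\mathbb R^d$ by $u_i=s\operatorname{tri}(x_i/s)$ if $n\ge1$, and by $u=x$ if $n=0$.

A continuous function with $j$ linear pieces on an interval, extended by constants, is a constant plus a combination of $j+1$ ReLUs. Folding successively at the scales $q^{-1},\dots,q^{-n}$ equals folding at the scale $q^{-n}$. Hence $n$ hidden layers compute $u$ on the box $\mathcal B=[-\lambda,\lambda]^d$, using at most $\lambda(2\lambda q+1)\le m-2$ neurons each. For $n\ge1$, the computed coordinates lie in $[0,s]$ everywhere. The formulas below describe the networks on $\mathcal B$.

Let $X_0$ be uniform on $[0,2]^d$. Then $X_t$ is uniform modulo $2$. For $n\ge1$, the variables $u_i(X_t)/s$ are therefore independent and uniform on $[0,1]$. For $t\le2$,

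$$\mathbb P(X_t\notin\mathcal B)\le2\lambda e^{-(\lambda-2)^2/8}=m^{-\omega(1)}.\tag{1}$$

In (b) and (e), all parameters are at most $m^{L+1}$ in absolute value. Thus, for a constant $C_L$ depending only on $L$,

$$\kappa_{\rm all}(x)\le\ell''\,m^{C_L}(1+|x|^2),\qquad|\nabla f(x)|^2\le m^{C_L}.\tag{2}$$

**(a)** Take $f(x)=\sqrt K\,x_1$, which needs two neurons per layer.

**(b)** For $L=1$, take $d=1$ and $f(x)=2\sigma(x_1-\lambda)$. Every point of $\mathcal B$ is $3\lambda$-vulnerable, and all sharpness measures vanish inside $\mathcal B$.

For $L\ge2$, take $n=L-1$, $d=\lambda$ and

$$S=\frac1d\sum_{i=1}^d\frac{u_i}{s},\qquad f=16\big(\sigma(S-\tfrac34)-\sigma(S-\tfrac78)\big).$$

By Hoeffding's inequality, $S<3/4$ except with probability $e^{-\lambda/8}$. On this event the last hidden layer is inactive, so $f$, $\nabla f$ and $\kappa_{\rm all}$ vanish. The cell of the grid $s\mathbb Z^d$ that contains $x\in\mathcal B$ has a corner with $S=1$ and $f=2$. So we may take $\delta=\sqrt\lambda\,s$, and $\operatorname{Lip}(f)\le16/s$.

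In both cases, (1), (2) and Cauchy–Schwarz give the sharpness bounds when $C_1$ is large. In both cases $\delta\le3\lambda q^{-(L-1)}$.

**(c)** Let $n=L-1$ and $\eta_0=\lambda^{L+1}(m^LK)^{-1/3}$. If $2\eta_0>s$, use (b). If $4K\eta_0^2>1$, use (a). Otherwise choose $\eta\in[\eta_0,2\eta_0]$ such that $s/\eta$ is an even integer. Then

$$m^{-(\alpha+2L)/3}\le K\eta^2\le1,\qquad K\le m^{2L},\qquad\eta\ge m^{-L}.$$

Let $D=2^d$ be the smallest power of two that is at least $128\lambda/(K\eta^2)$. For large $C_1$ we have $d\le\lambda$. Define

$$f=\frac8D\sum_{\omega\in\{0,1\}^d}\operatorname{tri}(\omega\cdot u/\eta).$$

*Width.* On $\mathcal B$ we have $|\omega\cdot u|\le\lambda^2s$. The last hidden layer therefore needs at most

$$D\cdot\frac{3\lambda^2s}{\eta}\le\frac{768\lambda^3s}{K\eta^3}\le768\cdot4^{L-1}\lambda^{-L-2}\,m\le m$$

neurons.

*Sharpness.* The vector $u(X_t)/\eta$ is uniform modulo $2$. Distinct nonzero vectors in $\{0,1\}^d$ are linearly independent. The phases $\omega\cdot u/\eta$ with $\omega\ne0$ are therefore uniform and pairwise independent modulo $2$. Since $\operatorname{tri}'$ has mean zero and folding preserves gradient norms,

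$$\mathbb E\big[|\nabla f(X_t)|^2\mathbf 1_{\mathcal B}(X_t)\big]\le\frac{64}{D^2\eta^2}\sum_\omega|\omega|^2\le\frac{64\lambda}{D\eta^2}\le\frac K2.$$

The complement of $\mathcal B$ contributes at most $K/2$ by (1), because $\operatorname{Lip}(f)\le8\sqrt\lambda/\eta$.

*Attack.* Consider the cell of $\eta\mathbb Z^d$ that contains $x\in\mathcal B$. Folding preserves the parity of grid coordinates. At the corner whose coordinates are all even, $f=0$. At the corner where only the first is odd, $f=4$. One of these values differs from $f(x)$ by at least $2$, so $\delta=\sqrt\lambda\,\eta$ suffices.

**(d)** For $K<16$, use (b). Let $K\ge16$ and $d=1$. For $L=1$, take $f=\frac{\sqrt K}{2\lambda}\sigma(x_1+\lambda)$ and $\delta=4\lambda/\sqrt K$. The second moment of the hidden neuron is at most $4\lambda^2$, so $K^{\rm out}\le K$.

For $L\ge2$, take $n=L-1$ and $f=\sqrt K\,\sigma(u_1/s)$. The last hidden neuron lies in $[0,1]$, so $K^{\rm out}\le K$. A move of $\delta=2s/\sqrt K\le s/2$ in one of the two directions stays in the same linear piece and changes $f$ by $2$.

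**(e)** Take $n=L$ and $d=\lambda$. Append to $X_0$ a coordinate equal to $y\lambda$, where $y$ is an independent uniform sign. Two extra neurons per layer compute $\operatorname{clip}(x_{d+1})$, the projection of $x_{d+1}$ onto $[-1,1]$. With $S$ defined as in (b), put

$$f=\lambda(S-\tfrac12)+\tfrac\lambda4\operatorname{clip}(x_{d+1}).$$

Except with probability $2e^{-\lambda/32}+m^{-\omega(1)}$, the first $d$ coordinates lie in $\mathcal B$, the clipped coordinate equals $y$, and $|S-\frac12|\le\frac18$. On this event $yf\ge\lambda/8$, so $p(1-p)\le e^{-\lambda/8}$. Then (2) and Cauchy–Schwarz give $K^{\rm ce}\le m^{-\alpha}$ for large $C_1$.

Move the first $d$ coordinates to the corner of their grid cell with $S=1$ if $y=-1$, or $S=0$ if $y=1$. The move has length at most $\sqrt\lambda\,q^{-L}$ and ends at $yf=-\lambda/4$. Along the open segment $f$ is affine and $|\nabla f|=\sqrt\lambda\,q^L$, which gives the trajectory described in Section 5. ∎

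### A.2 Proof of Lemma 3

Let $G'$ be an independent copy of $G$, and put $Y_\theta=X_0+G\cos\theta+G'\sin\theta$. For each $\theta$, the point $Y_\theta$ has the law of $X$. Its velocity $Y'_\theta$ is a standard Gaussian vector independent of $Y_\theta$.

On an arc where the activation pattern of the earlier layers is constant, a preactivation has the form $z(\theta)=A+B\cos(\theta-\theta_0)$. It is either constant or has at most two zeros. By induction, the circle splits, up to finitely many points, into at most $M^{l-1}$ arcs on which the pattern of layers $1,\dots,l-1$ is constant.

We claim that for $B\ne0$ the set $\{\theta:|z|\le\tau|z'|\}$ has length at most $8\tau$. Take $\theta_0=0$ and $\gamma=\arctan\tau$. For $\theta\in[0,\pi]$, the condition reads

$$\cos(\theta+\gamma)\le-(A/B)\cos\gamma\le\cos(\theta-\gamma).$$

Within $[\gamma,\pi-\gamma]$, this confines $\theta$ to an interval of length $2\gamma$. The two remaining intervals contribute at most $2\gamma$, and the other half circle is symmetric. This proves the claim.

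Given $Y_\theta$ with $\rho_j(Y_\theta)\le t$, we have $|\nabla\bar z_j\cdot Y'_\theta|\ge|\nabla\bar z_j|/2>0$ with probability at least $1/2$. In that case $|z|\le2t|z'|$ and $z'\neq 0$. Averaging over $\theta$ gives

$$\tfrac12\,\mathbb P(\rho_j(X)\le t)\le\frac{16tM^{l-1}}{2\pi}.$$

This proves the first statement. The second follows from $\sum_{l=1}^n6tmM^{l-1}\le3tM^n$. ∎

### A.3 Proof of Lemma 4

We may assume $\delta=1$ and $|w_j|=1$. Let $\psi_p$ be the orthonormal Hermite polynomials of the standard Gaussian measure, and write $g_j=\sum_pc_{j,p}\psi_p$. This series and its derivative converge in Gaussian $L^2$, so the series converges locally uniformly. Define the tensors

$$A_p=\sum_{j=1}^kc_{j,p}\,w_j^{\otimes p}.$$

The identities $\psi_p'=\sqrt p\,\psi_{p-1}$ and $\mathbb E\,\psi_p(w\cdot G)\psi_{p'}(w'\cdot G)=\mathbf 1_{p=p'}(w\cdot w')^p$ give

$$\mathbb E|\nabla F(G)|^2=\sum_{p\ge1}p\|A_p\|_F^2.\tag{3}$$

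Put $\beta_n=\psi_{2n}(0)^2=\binom{2n}{n}4^{-n}\le(n+1)^{-1/2}$.

**Claim.** *Let $|y|\le1$, $p\ge1$ and $n=\lfloor p/2\rfloor$. There is a matrix $B_p$ with $\|B_p\|_{\rm op}\le2\sqrt{\beta_n}$ such that, for all unit vectors $w$,*

$$\psi_p(w\cdot y)=\langle w^{\otimes n},B_p\,w^{\otimes(p-n)}\rangle.$$

Viewed as a matrix of the same shape as $B_p$, the tensor $A_p$ has rank at most $k$. Its nuclear norm is therefore at most $\sqrt k\|A_p\|_F$. The claim then yields

$$|F(y)-\mathbb EF(G)|=\Big|\sum_{p\ge1}\langle A_p,B_p\rangle\Big|\le2\sqrt k\,\Big(\sum_{p\ge1}\frac{\beta_{\lfloor p/2\rfloor}}p\Big)^{1/2}\Big(\sum_{p\ge1}p\|A_p\|_F^2\Big)^{1/2}.$$

The first series converges. By (3), applying this bound at $y$ and at $0$ proves the lemma.

*Proof of the claim.* Choose coordinates such that $y=te_1$ with $t\in[0,1]$, and write $c=w\cdot e_1$. Put

$$U_n(t)=\frac{\psi_{2n}(t)}{\psi_{2n}(0)}=\sum_{i\ge0}n(n-1)\cdots(n-i+1)\frac{(-2)^it^{2i}}{(2i)!},\qquad V_n(t)=\int_0^tU_n.$$

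Then $\psi_{2n+1}=\sqrt{2n+1}\,\psi_{2n}(0)V_n$. If $\nu$ is binomial with parameters $n$ and $c^2$, its factorial moments give

$$\mathbb E\,U_\nu(t)=U_n(ct),\qquad c\,\mathbb E\,V_\nu(t)=V_n(ct).\tag{4}$$

We next bound $U_i$ and $V_i$. The function $\chi=e^{-t^2/4}\psi_p$ solves $\chi''+(p+\frac12-\frac{t^2}4)\chi=0$. Hence $(\chi')^2+(p+\frac12-\frac{t^2}4)\chi^2$ is nonincreasing for $t\ge0$. For $t\in[0,1]$ and all $i\ge0$, it follows that

$$U_i(t)^2\le\sqrt e\,\frac{2i+1/2}{2i+1/4}\le4,\qquad(2i+2)V_i(t)^2\le\sqrt e\,\frac{2i+2}{2i+5/4}\le4.\tag{5}$$

Let $\mathsf U$ and $\mathsf V$ be the diagonal matrices on tensors of order $n$ whose entries at a multi-index with exactly $i$ indices equal to $1$ are $U_i(t)$ and $V_i(t)$. Then $\langle w^{\otimes n},\mathsf Uw^{\otimes n}\rangle=\mathbb E\,U_\nu(t)$, and likewise for $\mathsf V$.

For $p=2n$, take $B_p=\psi_{2n}(0)\mathsf U$. The claim follows from (4) and (5).

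For $p=2n+1$, take $B_p=\sqrt{2n+1}\,\psi_{2n}(0)\,\mathsf V\mathsf C\Pi$, where $\Pi$ projects onto symmetric tensors and $\mathsf C$ contracts the first index with $e_1$. The identity follows from (4). For a symmetric tensor $Z$ of order $n+1$, let $Z_i$ be its part with exactly $i$ indices equal to $1$. By symmetry and (5),

$$\|\mathsf V\mathsf CZ\|_F^2=\sum_{i=0}^nV_i(t)^2\,\frac{i+1}{n+1}\,\|Z_{i+1}\|_F^2\le\frac2{n+1}\|Z\|_F^2.$$

Thus $\|B_p\|_{\rm op}^2\le4\beta_n$. ∎

### A.4 Proof of Proposition 5

We use the following observation here and in Appx. A.5. Suppose all kink distances at $x$ in layers $1,\dots,n$ are positive. Let $Q_n(x)$ be the open polyhedron on which every nonconstant $\bar z_j$ of these layers has the same sign as at $x$, with $Q_0(x)$ the whole space. By induction over the layers, $z_j=\bar z_j$ on $Q_n(x)$ for all neurons in layers $1,\dots,n+1$.

Translate and rescale so that $x=0$ and $T\delta=1$. Write $N=Lm$, $Q=Q_{L-1}(0)$, $E_r=E_r(0)$ and $\|g\|=(\mathbb E|g(\delta G)|^2)^{1/2}$. The hyperplanes that bound $Q$ have distance at least $T$ from the origin.

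**Step 1: Near and far neurons.** On $Q$ we have

$$f(y)=\text{affine}+\sum_jc_j\,\sigma(w_j\cdot y-b_j),\qquad|w_j|=1,\quad|b_j|=\rho_j(0),$$

with at most $m$ terms. Since $\sigma(t)=t+\sigma(-t)$, we may change the sign of any $\pi_j=(w_j,b_j)$ by changing the affine part.

Some open subinterval of $[1,2]$ of length $1/(m+1)$ contains no $|b_j|$. Call the neurons below this interval *near* and the others *far*. There are at most $k$ near neurons. Orient the far neurons so that $b_j>0$, and put

$$P=Q\cap\{y:w_j\cdot y<b_j\text{ for all far }j\}.$$

The set $P$ contains the ball of radius $\delta$. Its complement is covered by at most $N$ halfspaces of the form $\{u\cdot y\ge1\}$ with $|u|=1$.

Let $F$ be the affine part plus the near terms, defined on the whole space. Then $F=f$ on $P$, and $F$ is a sum of at most $k+1$ ridge functions. By Lemma 4, it suffices to prove

$$\|\nabla F\|\le2\sqrt{E_\delta}+\sqrt{E_1}.\tag{6}$$

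**Step 2: A spanning forest.** Put $\operatorname{dist}(i,j)=\min_\pm|\pi_i\pm\pi_j|$ and $\ell_0=1/(10m^2)$. Join two near neurons if their distance is less than $\ell_0$, and take a minimum spanning forest of this graph. Root each tree. Orient its neurons, starting from the root, so that every edge $\{i,j\}$ has length $|\pi_i-\pi_j|$.

Let $S_j$ consist of $j$ and its descendants. Let $\ell_j$ be the length of the edge from $j$ to its parent, with $\ell_j=\ell_0$ for a root. For all $i\in S_j$ and all near or far $i'\notin S_j$,

$$|\pi_i-\pi_j|\le\frac1{10m},\qquad\operatorname{dist}(i,i')\ge\ell_j.\tag{7}$$

The first bound follows by summing edge lengths. For near $i'$, the second holds because otherwise exchanging an edge would give a lighter forest, or two trees would be connected. For far $i'$, it follows from the gap $1/(m+1)\ge\ell_0$.

Let $I_j(y)=\mathbf 1\{w_j\cdot y>b_j\}$. Put $\Delta_j=I_j-I_{\operatorname{parent}(j)}$, with $\Delta_j=I_j$ for a root. Telescoping along the trees gives, almost everywhere,

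$$\nabla F=v_0+\sum_{j\text{ near}}v_j\Delta_j,\qquad v_j=\sum_{i\in S_j}c_iw_i,\tag{8}$$

where $v_0$ is a constant vector. Terms with $\ell_j=0$ vanish, and we omit them.

**Step 3: Subtrees cannot hide.** We show that

$$\ell_j|v_j|^2\le Cm^3E_1.\tag{9}$$

Write $S=S_j$, $w=w_j$ and $\tau=\ell_j/(80m^2)$. Let $\zeta$ be a standard Gaussian vector in $w^\perp$, and consider the line $t\mapsto\zeta+tw$. For $i\in S$, (7) gives $w_i\cdot w\ge0.99$. The line crosses the hyperplane of $i$ at

$$t_i=\frac{b_i-w_i\cdot\zeta}{w_i\cdot w}.$$

Each of the following three events has probability at least $0.9$.

(i) *The segment $|t|\le4$ lies in $Q$.* The failure probability is at most $Ne^{-(T-4)^2/2}$.

(ii) *$|t_i|\le3$ for all $i\in S$.* The variable $w_i\cdot\zeta=(w_i-w)\cdot\zeta$ has standard deviation at most $1/(10m)$. By Chebyshev's inequality and a union bound, all these variables lie in $[-\frac12,\frac12]$ with probability at least $0.9$. Also $|b_i|\le2$.

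(iii) *No hyperplane outside $S$ meets the line within distance $\tau$ of any $t_i$, $i\in S$.* To see this, let $i\in S$, $i'\notin S$ and $\mu=(w_{i'}\cdot w)/(w_i\cdot w)$. At the crossing point of $i$, the function $w_{i'}\cdot y-b_{i'}$ equals

$$Z=(w_{i'}-\mu w_i)\cdot\zeta-(b_{i'}-\mu b_i).$$

Since $w_{i'}-\mu w_i\perp w$, the Gaussian variable $Z$ has second moment $\varsigma^2$, where $\varsigma=|\pi_{i'}-\mu\pi_i|$. We have $\big||\mu|-1\big|\le\varsigma$ and $|\pi_i|\le\sqrt5$. Hence $\operatorname{dist}(i,i')\le(1+\sqrt5)\varsigma$, and (7) gives $\varsigma\ge\ell_j/4$.

Either the standard deviation or the absolute mean of $Z$ is at least $\varsigma/\sqrt2$. In both cases its law has density at most $1/\varsigma$ on $[-\varsigma/4,\varsigma/4]$. Thus $\mathbb P(|Z|\le\tau)\le1/(10m^2)$. A union bound over the pairs proves (iii), because $|w_{i'}\cdot w|\le1$.

Suppose all three events hold. Let $(t^-,t^+)$ be a connected component of $\bigcup_{i\in S}(t_i-\tau,t_i+\tau)$. The gradient of $f$ is constant on each of the intervals $(t^-,t^-+\tau)$ and $(t^+-\tau,t^+)$. The difference between the two values is the sum of $c_iw_i$ over the crossings in the component.

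Hence $v_j$ is a signed sum of at most $2m$ values of $\nabla f$, taken on disjoint subintervals of $[-4,4]$ of length $\tau$. By Cauchy–Schwarz,

$$|v_j|^2\le\frac{2m}\tau\int_{-4}^4|\nabla f(\zeta+tw)|^2\,dt.$$

This holds with probability at least $0.7$, and the expectation of the integral is at most $\sqrt{2\pi}\,e^8E_1$. This proves (9).

**Step 4: The tails are negligible.** For unit vectors $w,w'$ and real $\beta,\beta'$,

$$\mathbb P\big(\mathbf 1\{w\cdot G>\beta\}\ne\mathbf 1\{w'\cdot G>\beta'\}\big)\le\tfrac12|\beta-\beta'|+\tfrac12|w-w'|.$$

Indeed, moving the threshold costs at most $|\beta-\beta'|/\sqrt{2\pi}$. Rotating the normal by an angle $\gamma$ costs at most $\gamma/\pi$, as one sees by conditioning on the radius in the plane of rotation.

For $|u|\le1$, the thresholds that define $I_j(\delta G+u)$ and $I_{\operatorname{parent}(j)}(\delta G+u)$ differ by at most $2T\ell_j$. For roots we use $1=10m^2\ell_0$. In both cases,

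$$\mathbb E\,\Delta_j(\delta G+u)^2\le10m^2T\ell_j.\tag{10}$$

For $|u|=1$ we have $\mathbf 1\{u\cdot\delta G\ge1\}\le e^{Tu\cdot G-T^2}$. Shifting the Gaussian therefore gives

$$\mathbb E\big[\Delta_j(\delta G)^2\,\mathbf 1\{u\cdot\delta G\ge1\}\big]\le e^{-T^2/2}\,\mathbb E\,\Delta_j(\delta G+u)^2.\tag{11}$$

Put $g=\sum_jv_j\Delta_j$ and $\theta=\sqrt N\,e^{-T^2/4}$. By (9), (10), (11) and the triangle inequality, there is $\Gamma=Cm^{7/2}\sqrt{TE_1}$ such that

$$\|g\|\le\Gamma,\qquad\|g\mathbf 1_{P^c}\|\le\theta\Gamma.$$

Moreover, $\mathbb P(\delta G\notin P)\le\theta^2\le1/4$. Since $v_0+g=\nabla f$ almost everywhere on $P$, we obtain $|v_0|\le2(\sqrt{E_\delta}+\Gamma)$. Splitting (8) over $P$ and $P^c$ now gives

$$\|\nabla F\|\le\sqrt{E_\delta}+\theta|v_0|+\theta\Gamma\le2\sqrt{E_\delta}+3\theta\Gamma.$$

For a sufficiently large absolute constant $C_0$, we have $3\theta\Gamma\le\sqrt{E_1}$. This proves (6). ∎

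### A.5 Proof of Theorem 6

Adding independent noise of level $r\le1$ to $X$ produces the law of $X_t$ with $t=\sqrt{1+r^2}\in[1,2]$.

**(a)** We may assume $T\delta\le1$, since otherwise the bound exceeds $1$. By Lemma 3, the hypothesis of Proposition 5 fails at $X$ with probability at most $3T^2\delta M^{L-1}$, and $\mathbb E\,k(X)\le6T\delta M^L$. Also $\mathbb E[E_\delta(X)+E_{T\delta}(X)]\le2K^{\rm in}$. By Cauchy–Schwarz, the bound in Proposition 5 has expectation at most $C\delta\sqrt{K^{\rm in}(1+T\delta M^L)}$. Markov's inequality completes the proof.

**(b)** Except with probability $3TrM^{L-1}$, the point $x=X$ has $\rho_j(x)>Tr$ in layers $1,\dots,L-1$. Let $J$ be the set of neurons in layer $L$ with nonconstant $\bar z_j$ and $z_j(x)\ge-r|\nabla\bar z_j|$. All other neurons of this layer have constant output on the ball of radius $\delta\le r$. Hence

$$\sup_{|\xi-x|\le\delta}|f(\xi)-f(x)|\le\delta\,|a|\Big(\sum_{j\in J}|\nabla\bar z_j|^2\Big)^{1/2}.$$

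For $j\in J$, the point $x+rG$ lies in $Q_{L-1}(x)$ and satisfies $\bar z_j\ge r|\nabla\bar z_j|$ with probability at least $\mathbb P(G_1\ge2)-Lm\,e^{-T^2/2}\ge0.01$. Therefore

$$\mathbb E|h_L(x+rG)|^2\ge0.01\,r^2\sum_{j\in J}|\nabla\bar z_j|^2.$$

The change of $f$ is thus at most $10(\delta/r)\big(\mathbb E\,|a|^2|h_L(x+rG)|^2\big)^{1/2}$. Averaging over $x$ and applying the inequalities of Jensen and Markov proves (b).

**(c)** By Lemma 3, all kink distances, including that of the output, exceed $\delta$ except with probability $3\delta M^L+6\delta M^L$. In that case the ball of radius $\delta$ lies in $Q_L(X)$. On this ball $f$ is affine, and it is either constant or has no zero. ∎

### A.6 Proof of Theorem 1

**Lower bounds.** For a small absolute constant $c>0$, apply the three parts of Theorem 6 with the following choices.

- In (a), take $\delta=c\min\{T^{-2}M^{-(L-1)},\ (TM^LK)^{-1/3},\ K^{-1/2}\}$.
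- In (b), take $r=c/(TM^{L-1})$ and $\delta=cr\min\{1,K^{-1/2}\}$.
- In (c), take $\delta=cM^{-L}$.

Each probability is then at most $1/2$. It can be made smaller than any positive constant by decreasing $c$.

**Upper bounds.** Parts (a), (b) and (c) of Proposition 2 bound $R^{\rm in}$. Parts (b) and (d) bound $R^{\rm out}$, and part (e) bounds $R^{\rm ce}$.

**Lipschitz networks.** A $\Lambda$-Lipschitz network has no $(1/\Lambda)$-vulnerable input, and the lower bounds above still apply to it.

Conversely, let $(f,X_0,\delta)$ be the example from Proposition 2(a)–(d) that gives the upper bound on $R^{\rm in}$ or $R^{\rm out}$. Put $\gamma=\max\{1,\operatorname{Lip}(f)/\Lambda\}$, and use the network $f(\cdot/\gamma)$ with the data $\gamma X_0$. This network is $\Lambda$-Lipschitz. Its noise level $t$ corresponds to the level $t/\gamma\le2$ in the original example, so the sharpness bound remains valid. With probability $1-o(1)$, its input is vulnerable at the radius

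$$\gamma\delta\le\max\{\delta,\ C\lambda/\Lambda\}.\qquad∎$$
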